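\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gout}{g^{\mathrm{out}}}
\newcommand{\gin}{g^{\mathrm{in}}}

\title{Randomized Multi-Level Monte Carlo with Optimal Outer and Inner Cost for Nested Loss Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a loss probability $I$ by nested simulation, when an outer scenario costs as much as $\tau$ inner samples. The optimized weighted Multi-level estimator of Boumezoued, Cherchali, Lemaire, Pag\`es and Truc reaches a root mean squared error $\eps$ at cost $\eps^{-2}e^{O(\sqrt{\ln(1/\eps)})}$, and adaptive Multi-level estimators do so at cost $O(\eps^{-2}\ln^2(1/\eps))$. We reduce the cost to $\eps^{-2}(\sqrt{I(1-I)\tau}+O(\ln\ln(1/\eps)))^2$, up to a factor $1+O(\eps^2)$ and uniformly in $\tau$. The bound holds under the weak error expansion assumed by these authors, together with standard moment and margin conditions. It also holds with no such expansion, when the distribution function of the loss is analytic or Gevrey near the threshold and the inner samples have only second moments. We prove that both terms are unavoidable for algorithms that observe only inner samples, and that no estimator with sample sizes fixed in advance attains the rate. The upper bound extends to the Value-at-Risk.
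\end{abstract}

\section{Introduction}

Let $X$ and $U$ be independent random vectors on a probability space $(\Omega,\mathcal F,\Pb)$, and let $F$ be a Borel function such that $Z:=F(X,U)$ is square integrable. The loss is $L:=\E[Z|X]$ and its distribution function is $F_L$. Given a threshold $u\in\mathbb R$, we want to compute
\[
I:=F_L(u)=\E[H],\qquad H:=\one_{L\le u}.
\]
A copy of $X$ is called a scenario. Its inner samples are the variables $Z_k=F(X,U_k)$, where the $U_k$ are independent copies of $U$, independent of $X$. We write $\hat E_K:=K^{-1}\sum_{k\le K}Z_k$ and $Y_K:=\one_{\hat E_K\le u}$. Costs are measured as in Boumezoued et al.\ \cite{BCLPT}, where only sampling is charged.

\begin{definition}\label{def:alg}
At each step an \emph{algorithm} draws a new scenario, draws a new inner sample at an existing scenario, or stops and returns an estimate. Its decisions and its estimate may depend on the inner samples seen so far and on auxiliary randomness. If it draws $J$ scenarios and $N$ inner samples in total, its \emph{cost} is $\mathcal C_\tau:=\E[\tau J+N]$, where $\tau\ge0$. It is \emph{non-adaptive} if $J$ and the number of inner samples of each scenario are fixed in advance.
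\end{definition}

For a root mean squared error (RMSE) $\eps$, plain nested simulation costs $O(\eps^{-3})$ (Gordy--Juneja \cite{GJ}). Multi-level Monte Carlo (MLMC, Giles \cite{Giles}) costs $O(\eps^{-5/2})$, because the variance of a level with $K$ inner samples decays only like $K^{-1/2}$. Two remedies are known.

The first uses an expansion of $\E[Y_K]-I$ to all orders, through the weighted estimator (ML2R) of Lemaire--Pag\`es \cite{LP}. Boumezoued et al.\ optimize its parameters for a general $\tau$. For the indicator function, Theorems 2, 4 and 5 of \cite{BCLPT} give, for each fixed $\tau$, an RMSE of at most $\eps(1+o(1))$ at cost
\begin{equation}\label{eq:old}
O\Big(\eps^{-2}\exp\sqrt{\tfrac12\ln 2\,\ln(1/\eps)}\Big).
\end{equation}

The second spends more inner samples on scenarios close to the threshold (Broadie--Du--Moallemi \cite{BDM}). With this idea Giles--Haji-Ali \cite{GH} reach $O(\eps^{-2}\ln^2(1/\eps))$ under finite smoothness; see also \cite{HST}. Xu--Wang \cite{XW} prove the same order by integrating out one coordinate of $X$. For the Value-at-Risk, Cr\'epey et al.\ \cite{CFLS} obtain $O(\eps^{-2}\ln^{5/2}(1/\eps))$. The two remedies do not combine directly, since the adaptive sample sizes change the expectation of each level, and the expansion no longer applies to it.

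Our contributions are the following. We first show that a Russian roulette gives the gain of adaptive sampling while keeping the expectation of every level unchanged. We then remove the bias with only $O(\ln\ln(1/\eps))$ levels, in two ways. One uses the weak error expansion. The other uses only the regularity of $F_L$, which we can check in the life-insurance model of \cite{BCLPT}. This gives Theorem~\ref{thm:upper}, which replaces \eqref{eq:old} by $O(\eps^{-2}(\tau+(\ln\ln(1/\eps))^2))$, with the exact constant in front of $\tau$ when that term dominates. Finally, Theorem~\ref{thm:lower} gives matching lower bounds.

Several ingredients come from earlier work. Random selection of levels is as in Rhee--Glynn \cite{RG}. Pilot tests followed by unbiased random continuation are used by Nguyen \cite{Ng} for convex functions of bounded payoffs. Nguyen credits Dewasurendra \cite{De} with screening by the distance to a kink and with multiscale lower bounds. Extrapolation with well-conditioned weights is used for Hamiltonian simulation by Low--Kliuchnikov--Wiebe \cite{LKW}. We also use the Poisson estimator of an exponential (see \cite{BPRF}), flat-top kernels \cite{PR}, and the Hodges--Lehmann form of the information inequality \cite{HL}. Lower bounds for other classes of problems in this sampling model are due to Lee--Valiant \cite{LV} and Wang et al.\ \cite{WBHJT}.

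\section{Assumptions and complexity guarantees}

In this section we give two alternative sets of assumptions, and then state the upper and lower bounds.

\subsection{Assumptions}

\begin{assumption}[Weak error expansion]\label{ass:A}
(i) There are $\alpha>0$, $s\ge0$, $B\ge1$ and reals $(c_r)_{r\ge1}$ such that, for all integers $m,K\ge1$,
\[
\E[Y_K]=I+\sum_{r=1}^m\frac{c_r}{K^{\alpha r}}+\frac{\eta_m(K)}{K^{\alpha m}},\qquad |\eta_m(K)|\le(Bm^s)^m .
\]
(ii) We have $\sigma(X)^2:=\Var[Z|X]>0$ a.s., and $\E[|Z-L|^q|X]\le\kappa_q\sigma(X)^q$ a.s.\ for some $q>2$ and $\kappa_q<\infty$. Moreover $\delta:=|L-u|/\sigma(X)$ satisfies, for some $\rho_0>0$,
\begin{equation}\label{eq:margin}
\Pb(\delta\le t)\le\rho_0t\qquad\text{for all }t>0.
\end{equation}
\end{assumption}

The ML2R results of \cite{BCLPT} assume $\sup_{m,K}|\eta_m(K)|<\infty$, which implies (i) with $s=0$. Taking $s>0$ allows divergent expansions. Part (ii) follows from Assumptions 2.1 and 2.4 of \cite{GH}. It takes the place of the variance decay assumption of \cite{BCLPT}, and it is stronger than that assumption with rate $1/2$.

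\begin{assumption}[Regular distribution function]\label{ass:B}
There are $s\ge0$, $B\ge1$ and $\sigma>0$ such that:

(i) $F_L$ is $C^\infty$ on $[u-2/B,u+2/B]$, and there $|F_L^{(m)}|\le B^m(m!)^{1+s}$ for all $m\ge1$;

(ii) $\Var[Z|X]\le\sigma^2(1+(L-u)^2)$ a.s.
\end{assumption}

Part (i) holds with $s=0$ whenever $F_L$ is analytic near $u$. The conditional law of $Z$ is unknown and need not depend smoothly on $X$. Under Assumption~\ref{ass:B} we set $\delta:=\min(1,|L-u|)$ and $q:=4$. Then \eqref{eq:margin} holds with $\rho_0=2B$.

We also fix $v\in(0,1/4]$ with $I(1-I)\le v$. As in \cite{BCLPT}, the structural constants are taken as known; here they are $v$ and the constants of the assumption in force, other than the $c_r$. The letters $c,C$ denote positive numbers that depend only on them. In particular they never depend on $\eps$ or $\tau$.

\subsection{Upper and lower bounds on the cost}

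\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:A} or Assumption~\ref{ass:B} holds. For every $\tau\ge0$ and every $\eps\in(0,e^{-e}]$ there is an algorithm, depending only on $\tau$, $\eps$, $u$ and the structural constants, whose estimate satisfies $\E[(\hat I-I)^2]\le\eps^2$ and whose cost satisfies
\[
\mathcal C_\tau\le(\eps^{-2}+C)\Big(\sqrt{v\tau}+C\ln\ln(1/\eps)\Big)^2 .
\]
\end{theorem}

For the lower bounds we use a small class of very regular models.

\begin{definition}
Let $\mathcal G_v$ be the set of models in which $X=L$, $F(x,U)=x+U/2$ with $U$ standard normal, $I(1-I)\le v$, and the density of $L$ extends to an entire function $f$ with $|f(x+iy)|\le e^{y^2}$. Let $\mathcal C^*_\tau(\eps)$ be the infimum of $\sup_{\mathcal G_v}\mathcal C_\tau$ over all algorithms whose RMSE is at most $\eps$ throughout $\mathcal G_v$.
\end{definition}

By Lemma~\ref{lem:class} in the appendix, these models satisfy both assumptions with absolute constants. They also satisfy the condition $\sup|\eta_m(K)|<\infty$ of \cite{BCLPT}.

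\begin{theorem}\label{thm:lower}
There are $c,\eps_0>0$, depending only on $v$, such that the following holds for $\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] If $0\le\tau\le\sqrt{\ln(1/\eps)}$, then $\mathcal C^*_\tau(\eps)\ge\eps^{-2}\big(\sqrt{v\tau}+c\ln\ln(1/\eps)\big)^2$.
\item[(b)] For all $\tau\ge0$, $\mathcal C^*_\tau(\eps)\ge(1-o(1))\,v\tau\eps^{-2}$, where the $o(1)$ as $\eps\to0$ is uniform in $\tau$.
\item[(c)] A non-adaptive algorithm whose RMSE is at most $\eps$ throughout $\mathcal G_v$ draws at least $c\,\eps^{-2}\sqrt{\ln(1/\eps)}$ inner samples.
\end{enumerate}
\end{theorem}

The two theorems together give the following.

\begin{corollary}
As $\eps\to0$, uniformly over the stated ranges of $\tau$,
\begin{align*}
\mathcal C^*_\tau(\eps)&\asymp\eps^{-2}\big(\tau+(\ln\ln(1/\eps))^2\big)&&\text{for }\tau\ge0,\\
\eps\sqrt{\mathcal C^*_\tau(\eps)}-\sqrt{v\tau}&\asymp\ln\ln(1/\eps)&&\text{for }0\le\tau\le\sqrt{\ln(1/\eps)}.
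\end{align*}
If $\tau/(\ln\ln(1/\eps))^2\to\infty$, then $\mathcal C^*_\tau(\eps)\sim v\tau\eps^{-2}$.
\end{corollary}

\begin{remark}
The quantity $v\tau\eps^{-2}$ is the cost of crude Monte Carlo when $L$ is revealed with each scenario. So when scenarios are expensive, inner simulation adds nothing to first order. The estimators of \cite{BCLPT} are non-adaptive. By (c), no choice of their parameters, weights or antithetic coupling attains the rate of Theorem~\ref{thm:upper} for fixed $\tau$.
\end{remark}

\begin{remark}
Our results concern the indicator function, whereas the theorems of \cite{BCLPT} allow other payoffs. The lower bounds do not cover methods that use the value of $X$, such as regression or preintegration. The constants $C$ are not optimized, and we make no claim about running times at a given precision.
\end{remark}

\section{Randomizing the levels}

The objective of this section is to reduce Theorem~\ref{thm:upper} to the construction of a short sequence of levels with small bias. Distinct simulations at one scenario always use fresh inner samples and fresh auxiliary randomness, so they are independent given $X$.

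For an integer $r\ge0$ let $\omega_r:=\min(1,(2^r\delta)^{-1})$. By \eqref{eq:margin}, for every $\gamma>1$,
\begin{equation}\label{eq:omega}
\E[\omega_r^\gamma]\le\int_0^1\Pb(\delta\le2^{-r}t^{-1/\gamma})\,dt\le\frac{\gamma\rho_0}{\gamma-1}\,2^{-r}.
\end{equation}

\begin{definition}\label{def:level}
Let $V_0$ be a constant. A \emph{level of depth $r$} is a random variable $D$ computed at one scenario from at most $V_04^r$ inner samples in conditional mean given $X$, such that
\[
\E[(D-\iota H)^2|X]\le V_0\,\omega_r^q
\]
for a known $\iota\in\{0,1\}$. It is a \emph{base level} if $\iota=1$ and a \emph{correction} if $\iota=0$.
\end{definition}

In all our constructions $V_0$ depends only on the structural constants.

\subsection{A roulette that preserves expectations}

A level of depth $r$ costs $4^r$ and has mean square deviation $O(2^{-r})$. We lower its cost to $O(2^r)$ by cheap preliminary votes. Under Assumption~\ref{ass:A}, a \emph{vote of depth $k$} is $A_k:=Y_{4^k}$. Under Assumption~\ref{ass:B} it is $A_k:=\one\{\hat E_{4^k}+2^{-k}G\le u\}$, with $G$ an independent standard normal variable. Lemma~\ref{lem:votes} in the appendix gives $c_0\in(0,1)$ such that
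\begin{align}
\Pb(A_k\ne H|X)&\le\min(1-c_0,\,C\omega_k^2),\label{eq:v1}\\
\Pb(A_k=H|X)&\le1-c_0\quad\text{on }\{2^k\delta\le c_0\}.\label{eq:v2}
\end{align}
Fix an integer $b$ with $(1-c_0)^b\le2^{-q/2-2}$.

\begin{definition}
Let $D$ be a level of depth $r$. For $k=0,\dots,r-1$ in turn, draw $b(r-k)$ votes of depth $k$, and stop at the first stage whose votes are unanimous. Call this stage $T$ and the common vote $\hat H$. If there is no such stage, set $T=r$ and $\hat H=0$. Let $\varpi:=2^{-q(r-T)/2}$ and draw a Bernoulli variable $S$ of parameter $\varpi$. The \emph{randomized level} is
\[
\widetilde D:=\iota\hat H+\frac S\varpi\,(D-\iota\hat H),
\]
where $D$ is simulated only if $S=1$.
\end{definition}

\begin{proposition}\label{prop:roulette}
We have $\E[\widetilde D|X]=\E[D|X]$ and $\E[(\widetilde D-\iota H)^2]\le C2^{-r}$. The expected number of inner samples used by $\widetilde D$ is at most $C2^r$.
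\end{proposition}

\begin{proof}
The first claim follows by conditioning on $X$ and the votes. Below we write $j=r-k$.

If $T\ge k\ge1$, some vote of stage $k-1$ differs from $H$. By \eqref{eq:v1} and \eqref{eq:omega}, $\Pb(T\ge k)\le C(j+1)2^{-k}$, and this also holds for $k=0$. Since $q>2$, the expected number of inner samples is at most
\[
\sum_{k=0}^r\Pb(T\ge k)\big(bj4^k+2^{-qj/2}V_04^r\big)\le C2^r\sum_{j\ge0}(j+1)\big(j2^{-j}+2^{-(q/2-1)j}\big)\le C2^r .
\]

Next, $\widetilde D-\iota H=\iota(1-S/\varpi)(\hat H-H)+(S/\varpi)(D-\iota H)$, and the first term vanishes when $T=r$. Hence
\[
\E[(\widetilde D-\iota H)^2]\le2\sum_{k<r}2^{qj/2}\,\Pb(T=k,\hat H\ne H)+2V_0\sum_{k\le r}2^{qj/2}\,\E[\omega_r^q\one_{T=k}].
\]
The event $\{T=k,\hat H\ne H\}$ requires $bj$ wrong votes. Its probability is at most $C(1-c_0)^{bj-1}\E[\omega_k^2]$, so the corresponding term of the first sum is at most $C2^{-r}2^{-j}$.

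In the second sum the term $k=r$ is at most $C2^{-r}$, by \eqref{eq:omega}. For $k<r$ we split the expectation in two. On $\{2^k\delta\le c_0\}$, \eqref{eq:v1} and \eqref{eq:v2} give $\Pb(T=k|X)\le2(1-c_0)^{bj}$, so this part contributes at most $C2^{-r}4^{-j}$. On the complement $\omega_r\le2^{-j}\omega_k/c_0$, so that part contributes at most
\[
C2^{qj/2}2^{-qj}2^{-k}=C2^{-r}2^{-(q/2-1)j}.
\]
All these bounds are summable in $j$, which completes the proof.
\end{proof}

\subsection{Allocation for arbitrary $\tau$}

Let $r_0$ be the least nonnegative integer with $2^{r_0}\ge\sqrt\tau$. All levels will share the same scenarios, so that $\tau$ is paid only once.

\begin{proposition}\label{prop:alloc}
Let $\eps\le e^{-e}$. Let $D_{r_0}$ be a base level of depth $r_0$, and for $r_0<r\le R$ let $D_r$ be a correction of depth $r$. Put $\nu:=R-r_0+1$ and suppose that
\begin{equation}\label{eq:bias}
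\Big|\sum_{r=r_0}^R\E[D_r]-I\Big|\le\eps^2 .
\end{equation}
Then there is an algorithm with RMSE at most $\eps$ and cost at most $(\eps^{-2}+C)(\sqrt{v\tau}+C\nu)^2$.
\end{proposition}

\begin{proof}
Let $S_r$ be independent Bernoulli variables of parameters $p_r:=2^{r_0-r}$. At one scenario compute
\[
\Xi:=\sum_{r=r_0}^R\frac{S_r}{p_r}\widetilde D_r ,
\]
simulating $\widetilde D_r$ only if $S_r=1$. By Proposition~\ref{prop:roulette}, $\Xi$ costs at most $\tau+C\nu2^{r_0}$, and $\E[\Xi|X]=\sum_r\E[D_r|X]=:H+\mathcal R$.

Definition~\ref{def:level} gives $|\mathcal R|\le C\sum_r\omega_r^{q/2}$. As $q/2>1$, \eqref{eq:omega} and Minkowski's inequality yield $\E|\mathcal R|+\E[\mathcal R^2]\le C2^{-r_0}$. Thus $\Var[H+\mathcal R]\le v+C2^{-r_0}$. By conditional independence,
\[
\E\big[\Var[\Xi|X]\big]\le\E[(\widetilde D_{r_0}-H)^2]+\sum_{r>r_0}\frac{\E[\widetilde D_r^2]}{p_r}\le C\nu2^{-r_0}.
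\]
Therefore $\Var[\Xi]\le\bar V:=v+C\nu2^{-r_0}$.

Let $\hat I$ be the average of $J:=\lceil\bar V/(\eps^2-\eps^4)\rceil$ independent copies of $\Xi$. By \eqref{eq:bias} its mean squared error is at most $\eps^2$. Finally $J\le\bar V(\eps^{-2}+2+1/v)$, and $\sqrt\tau\le2^{r_0}\le1+2\sqrt\tau$ gives
\[
(v+C\nu2^{-r_0})(\tau+C\nu2^{r_0})\le(\sqrt{v\tau}+C'\nu)^2 .\qedhere
\]
\end{proof}

\section{Removing the bias with few levels}

In this section we set $m:=\lceil\ln(2/\eps^2)\rceil$. Under each assumption we construct levels that satisfy \eqref{eq:bias} with $R-r_0\le C\ln m$.

\subsection{Levels built on the weak error expansion}

ML2R cancels one order of the expansion each time the number of inner samples doubles. Using all integers in a range, we can cancel $m$ orders within $O(\ln m)$ doublings, with bounded weights.

\begin{lemma}\label{lem:weights}
Let $K_0\ge4\alpha m^2$ be an integer and $K_1:=\lceil(4m^2)^{1/\alpha}K_0\rceil$. There are weights $(w_K)_{K_0\le K\le K_1}$ such that $\sum_K|w_K|\le2$ and $\sum_Kw_KP(K^{-\alpha})=P(0)$ for every real polynomial $P$ of degree at most $m$.
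\end{lemma}

\begin{proof}
Let $h=K_0^{-\alpha}$. Consecutive nodes $K^{-\alpha}$ differ by at most $\alpha h/K_0\le h/(4m^2)$, and the smallest node is at most $h/(4m^2)$. Markov's inequality states that $\|P'\|\le2m^2\|P\|/h$ for the supremum norm on $[0,h]$. Hence $\|P\|\le\max_K|P(K^{-\alpha})|+\|P\|/2$, and so $|P(0)|\le2\max_K|P(K^{-\alpha})|$. The Hahn--Banach theorem now provides the weights. They can be computed by linear programming.
\end{proof}

\begin{proposition}\label{prop:A}
Under Assumption~\ref{ass:A} there are levels as in Proposition~\ref{prop:alloc} with $R-r_0\le C\ln m$.
\end{proposition}

\begin{proof}
Take $K_0:=\max\{4^{r_0},\lceil4\alpha m^2\rceil,\lceil(eBm^s)^{1/\alpha}\rceil\}$, the weights of Lemma~\ref{lem:weights}, and $R:=\lceil\log_4K_1\rceil$. Then $R-r_0\le C\ln m$. Define
\[
D_{r_0}:=Y_{4^{r_0}},\qquad D_r:=\sum_{K=K_0}^{K_1}w_K\big(Y_{K\wedge4^r}-Y_{K\wedge4^{r-1}}\big)\quad(r_0<r\le R),
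\]
where $D_r$ uses the partial means of a single sequence of $4^r$ inner samples.

The Marcinkiewicz--Zygmund inequality and Assumption~\ref{ass:A}(ii) give
\begin{equation}\label{eq:MZ}
\E\big[|\bar Z_K|^q\,\big|\,X\big]\le C,\qquad\text{where }\bar Z_K:=\sqrt K(\hat E_K-L)/\sigma(X).
\end{equation}
Hence $\E[(Y_K-H)^2|X]\le C\omega_r^q$ for $K\ge4^{r-1}$, and $D_{r_0}$ is a base level. The terms of $D_r$ with $K\le4^{r-1}$ vanish, and in the others both indices are at least $4^{r-1}$. Since $\sum|w_K|\le2$, Minkowski's inequality shows that $D_r$ is a correction of depth $r$.

Since $\sum w_K=1$ and $4^{r_0}\le K_0\le K_1\le4^R$, the expectations telescope to $\sum_Kw_K\E[Y_K]$. By Lemma~\ref{lem:weights}, this differs from $I$ by
\[
\Big|\sum_Kw_KK^{-\alpha m}\eta_m(K)\Big|\le2(Bm^sK_0^{-\alpha})^m\le2e^{-m}\le\eps^2 .\qedhere
\]
\end{proof}

\subsection{Levels built on the regularity of the distribution function}

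Here $\E[Y_K]$ need not have an expansion. Instead we estimate a smoothed indicator of $L$ itself, without bias. Write $\ell:=L-u$.

Fix an even real function $\chi$ supported in $[-1,1]$, equal to $1$ near $0$, with $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^2$ for all $j$. One example is the convolution of $\one_{[-1/2,1/2]}$ with the normalized bump $\exp(-1/(1-16\xi^2))\one_{|\xi|<1/4}$. Put
\[
\mathcal K(x):=\frac1{2\pi}\int\chi(\xi)e^{i\xi x}d\xi,\qquad
\Psi(x):=\int_x^\infty\mathcal K(y)\,dy=\frac12-\frac1{2\pi i}\int\chi(\xi)\frac{e^{i\xi x}-1}{\xi}\,d\xi .
\]
The kernel $\mathcal K$ is even and has integral $1$, and its moments of all orders $j\ge1$ vanish. Integration by parts gives $|x^j\mathcal K(x)|\le C^{j+1}(j!)^2$. Optimizing over $j$, and separately integrating twice by parts in the formula for $\mathcal K^{(j)}$, we obtain
\begin{equation}\label{eq:kernel}
|\mathcal K(x)|+|\Psi(x)-\one_{x\le0}|\le Ce^{-c\sqrt{|x|}},\qquad|\mathcal K^{(j)}(x)|\le\frac{C(1+j)^2}{(1+|x|)^2}.
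\end{equation}

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{ass:B}, $|\E[\Psi(n\ell)]-I|\le(Cm^{s+2}/n)^m$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the Taylor polynomial of degree $m-1$ of $x\mapsto F_L(u+x)$ at $0$, and let $z=Bm^s|x|$. We claim that $|F_L(u+x)-\mathcal T(x)|\le z^m$ for every real $x$. For $|x|\le2/B$ this is Taylor's formula. Otherwise $z\ge2$, and the difference is at most $1+\sum_{j<m}z^j\le z^m$.

By Fubini's theorem, $\E[\Psi(n\ell)]=\int\mathcal K(y)F_L(u+y/n)dy$, while $\int\mathcal K(y)\mathcal T(y/n)dy=I$. We conclude with $\int|y|^m|\mathcal K(y)|dy\le(Cm^2)^m$, which follows from \eqref{eq:kernel}.
\end{proof}

\begin{definition}
For $n\ge1$, draw an independent Poisson variable $N_n$ of mean $n^2$, and set
\[
W(\xi):=\prod_{k=1}^{N_n}\Big(1+\frac{i\xi(Z_k-u)}n\Big),\qquad
\Pi_n:=\frac12-\frac1{2\pi i}\int\chi(\xi)\frac{W(\xi)-1}\xi\,d\xi .
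\]
\end{definition}

The variable $\Pi_n$ is real, because $W(-\xi)=\overline{W(\xi)}$.

\begin{lemma}\label{lem:poisson}
Let $M_2:=\E[(Z-u)^2|X]$. Then
\[
\E[\Pi_n|X]=\Psi(n\ell),\qquad\Var[\Pi_n|X]=\sum_{j\ge1}\frac{M_2^j}{j!}\,\mathcal K^{(j-1)}(n\ell)^2 .
\]
In particular, under Assumption~\ref{ass:B}, $\E[(\Pi_n-H)^2|X]\le C(1+n|\ell|)^{-4}$ on $\{|\ell|\le2\}$.
\end{lemma}

\begin{proof}
The generating function of the Poisson law gives
\[
\E[W(\xi)|X]=e^{i\xi n\ell},\qquad\E[W(\xi)\overline{W(\xi')}|X]=e^{i(\xi-\xi')n\ell}\,e^{\xi\xi'M_2}.
\]
Thus, given $X$, the variables $(W(\xi)-1)/\xi$ are bounded in $L^2$ for $0<|\xi|\le1$, and Fubini's theorem applies. This gives the mean, and
\[
\Var[\Pi_n|X]=\frac1{4\pi^2}\iint\chi(\xi)\chi(\xi')e^{i(\xi-\xi')n\ell}\,\frac{e^{\xi\xi'M_2}-1}{\xi\xi'}\,d\xi\,d\xi'.
\]
Expanding the last exponential yields the series. On $\{|\ell|\le2\}$ we have $M_2\le5\sigma^2+4$, so the last claim follows from \eqref{eq:kernel}.
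\end{proof}

The variance of $\Pi_n$ may be very large when $|\ell|$ is large. We therefore screen out distant scenarios first.

\begin{proposition}\label{prop:B}
Under Assumption~\ref{ass:B} there are levels as in Proposition~\ref{prop:alloc} with $R-r_0\le C\ln m$.
\end{proposition}

\begin{proof}
Let $n=2^r$. Let $\tilde\ell$ be the median of $2n+1$ copies of $\hat E_K-u$, with $K=\lceil256\sigma^2\rceil$. By Chebyshev's inequality, each copy is farther than $(1+|\ell|)/4$ from $\ell$ with conditional probability at most $1/16$. Hence $\mathcal E:=\{|\tilde\ell-\ell|\le(1+|\ell|)/4\}$ satisfies
\[
\Pb(\mathcal E^c|X)\le2^{2n+1}16^{-n-1}\le4^{-n}.
\]
If $|\tilde\ell|>1$, set $Y^{(r)}:=\one_{\tilde\ell<0}$. Otherwise let $Y^{(r)}$ be the projection of a fresh copy of $\Pi_n$ onto $[-2^{n/2},2^{n/2}]$. This uses at most $C4^r$ inner samples in conditional mean.

On $\mathcal E\cap\{|\tilde\ell|>1\}$ we have $|\ell|>3/5$ and $Y^{(r)}=H$. On $\mathcal E\cap\{|\tilde\ell|\le1\}$ we have $|\ell|\le2$. The projection does not increase the distance to $H$. Since $\delta\le\min(1,|\ell|)$, Lemma~\ref{lem:poisson} gives
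\[
\E[(Y^{(r)}-H)^2|X]\le4^{-n}(1+2^{n/2})^2+C(1+n|\ell|)^{-4}\le C\omega_r^4 .
\]
As $\omega_{r-1}\le2\omega_r$, it follows that $D_{r_0}:=Y^{(r_0)}$ is a base level and that $D_r:=Y^{(r)}-Y^{(r-1)}$ is a correction of depth $r$.

We now bound $\E[Y^{(r)}-\Psi(n\ell)|X]$ on the same three events. The event $\mathcal E^c$ contributes at most $C4^{-n}2^{n/2}$. The event $\mathcal E\cap\{|\tilde\ell|>1\}$ contributes at most $Ce^{-c\sqrt n}$, by \eqref{eq:kernel}. The remaining event is independent of $\Pi_n$ given $X$, so only the projection creates an error there. That error is at most $2^{-n/2}\E[\Pi_n^2|X]\le C2^{-n/2}$. With Lemma~\ref{lem:smooth} we get
\[
|\E[Y^{(r)}]-I|\le Ce^{-c\sqrt n}+(Cm^{s+2}/n)^m .
\]
Let $R$ be the least integer $R\ge r_0$ with $2^R\ge C_1m^{s+2}$. For a large enough constant $C_1$, the right-hand side at $r=R$ is at most $2e^{-m}\le\eps^2$. Since $\sum_r\E[D_r]=\E[Y^{(R)}]$, this proves \eqref{eq:bias}.
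\end{proof}

We can now prove the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Propositions~\ref{prop:A} and~\ref{prop:B} provide levels with $\nu\le1+C\ln m\le C\ln\ln(1/\eps)$, for every value of $r_0$. Apply Proposition~\ref{prop:alloc}.
\end{proof}

\section{Lower bounds for adaptive and non-adaptive sampling}

In this section we prove Theorem~\ref{thm:lower}. We perturb a Gaussian loss at all frequencies up to $\Lambda:=\sqrt{\ln(1/\eps)}$, and we bound the information carried by each inner sample. Throughout, $\eps$ is small enough in terms of $v$.

\subsection{The perturbed models}

Let $p\le1/2$ solve $p(1-p)=v$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. After a translation we may assume that $u=\Phi^{-1}(p)$. For $1\le\lambda\le\Lambda$ define
\[
\gout(x):=\frac1\pi\int_0^\Lambda\frac{\sin\xi(x-u)}\xi\,d\xi-a,\qquad
\gin_\lambda(x):=\int_\lambda^\Lambda\sin\xi(x-u)\,d\xi-a_\lambda ,
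\]
where the constants $a$ and $a_\lambda$ make both functions centered under $\varphi$. Note that $|a_\lambda|\le\int_\lambda^\infty e^{-\xi^2/2}d\xi\le1/\lambda$.

Below, $g$ is a linear combination of these two functions with coefficients in $[0,1]$. Then $|g(x+iy)|\le C\Lambda e^{\Lambda|y|}$. For $\gin_\lambda$ this is immediate. For $\gout$, it follows from boundedness on the real line by integrating the derivative along a vertical segment.

For $0\le\theta\le\theta_0:=\eps^{3/4}$, let $\Pb_\theta$ be the model with inner samples $L+U/2$ in which $L$ has density $f_\theta:=\varphi\,(1+\theta g)$. Put $\zeta:=\theta_0\sup_{\mathbb R}|g|\le C\Lambda\eps^{3/4}$. The target in this model is $I_\theta=p-\theta d[g]$, where $d[g]:=-\E_0[g(L)H]$. Since $\Lambda|y|\le(\Lambda^2+y^2)/2$,
\[
|f_\theta(x+iy)|\le\frac{e^{y^2/2}}{\sqrt{2\pi}}\big(1+C\Lambda\eps^{1/4}e^{y^2/2}\big)\le e^{y^2}.
\]
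Hence all these models lie in $\mathcal G_v$ as soon as $d[g]\ge0$. This will hold in each case that we use.

\begin{lemma}\label{lem:slopes}
With $\Delta:=\ln\Lambda/\Lambda$, we have
\[
d[\gout]\ge v-C\Delta,\qquad\Var_0[\gout(L)]\le v+C\Delta,\qquad d[\gin_\lambda]\ge\varphi(u)\ln(\Lambda/\lambda)-C/\lambda .
\]
\end{lemma}

\begin{proof}
The function $e(x):=\gout(x)+a-\frac12\operatorname{sgn}(x-u)$ satisfies $|e(x)|\le C\min(1,(\Lambda|x-u|)^{-1})$, by the usual estimate for the sine integral. So $\E_0|e(L)|+\E_0[e(L)^2]\le C\Delta$. The first two claims follow from $\gout(L)=p-H+e(L)-\E_0[e(L)]$.

Two integrations by parts give $\int_0^\infty\varphi(u-y)\sin(\xi y)\,dy=\varphi(u)/\xi+O(\xi^{-2})$. Integrating over $\xi\in[\lambda,\Lambda]$ and using $|a_\lambda|\le1/\lambda$ gives the third claim.
\end{proof}

\subsection{The information in one inner sample}

Consider one scenario, and define
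\[
M_n:=\E_0[g(L)|Z_1,\dots,Z_n],\qquad\mathcal I_n[g]:=\Var_0[M_{n+1}|Z_1,\dots,Z_n].
\]
We assign the weight $\mathcal I_n[g]$ to the $(n+1)$-th inner sample of the scenario. For a given algorithm, let $\mathcal W$ be the supremum over $\theta\in[0,\theta_0]$ of the $\Pb_\theta$-expected total weight of the inner samples that it draws.

\begin{proposition}\label{prop:info}
If an algorithm of finite cost has RMSE at most $\eps$ under $\Pb_\theta$ for all $\theta\in[0,\theta_0]$, then
\[
d[g]\le2\eps^{1/4}+(1+C\zeta)\,\eps\sqrt{\mathcal W}.
\]
\end{proposition}

\begin{proof}
The first $n$ inner samples of a scenario have likelihood ratio $1+\theta M_n$ with respect to $\Pb_0$, and scenarios are independent. So, given the whole past, the next inner sample at this scenario has density $Q_\theta=(1+\theta M_{n+1})/(1+\theta M_n)$ with respect to its conditional law under $\Pb_0$. We have
\[
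Q_{\theta'}-Q_\theta=\frac{(\theta'-\theta)(M_{n+1}-M_n)}{(1+\theta M_n)(1+\theta'M_n)} .
\]
Let $h=|\theta'-\theta|$. By Taylor's formula for $x\ln x$, the conditional Kullback--Leibler divergence of this step is at most
\[
\E_0\Big[\frac{(Q_{\theta'}-Q_\theta)^2}{2\min(Q_\theta,Q_{\theta'})}\,\Big|\,Z_1,\dots,Z_n\Big]\le\tfrac12h^2(1+C\zeta)^2\,\mathcal I_n[g].
\]
The decisions of the algorithm follow the same rule in all models, and it stops almost surely. By the chain rule, the laws of its full record satisfy $\mathrm{KL}(\Pb_{\theta'}\|\Pb_\theta)\le h^2\mathcal J/2$ for any number $\mathcal J>(1+C\zeta)^2\mathcal W$.

We may project the estimate $\hat I$ onto $[0,1]$. Let $\bar I(\theta):=\E_\theta[\hat I]$. The Donsker--Varadhan inequality states that $\E_{\theta'}[Y]\le\mathrm{KL}(\Pb_{\theta'}\|\Pb_\theta)+\ln\E_\theta[e^Y]$ for bounded $Y$. Apply it to $Y=\pm t(\hat I-\bar I(\theta))$ with $t>0$, and use $e^x\le1+x+x^2e^{|x|}/2$. This gives
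\[
t\,|\bar I(\theta')-\bar I(\theta)|\le\tfrac12h^2\mathcal J+\tfrac12t^2e^t\eps^2 .
\]
The choice $t=h\sqrt{\mathcal J}/\eps$ yields $|\bar I(\theta')-\bar I(\theta)|\le e^th\eps\sqrt{\mathcal J}$. Summing over a partition of $[0,\theta_0]$ whose mesh tends to $0$, we get $|\bar I(\theta_0)-\bar I(0)|\le\theta_0\eps\sqrt{\mathcal J}$. Finally $|\bar I(\theta)-I_\theta|\le\eps$, so $\theta_0d[g]\le2\eps+\theta_0\eps\sqrt{\mathcal J}$.
\end{proof}

\begin{lemma}\label{lem:rates}
For every $n\ge0$, $\mathcal I_n[\gin_\lambda]\le20$ and $\big(\mathcal I_n[\gout]\,\mathcal I_n[\gin_\lambda]\big)^{1/2}\le10/\lambda$. Moreover, for any of our functions $g$ and any algorithm, the $\Pb_\theta$-expected sum of the weights $\mathcal I_n[\gout]$ over the inner samples drawn is at most $(v+C\Delta)\,\E_\theta[J]$.
\end{lemma}

\begin{proof}
Under $\Pb_0$, the law of $L$ given $Z_1,\dots,Z_n$ is normal, with some mean $\mu_n$ and with variance $\varsigma_n^2=1/(1+4n)$. Write $\varsigma=\varsigma_{n+1}$. Given the same samples, $\mu_{n+1}$ has variance $\varsigma_n^2-\varsigma^2=4\varsigma_n^2\varsigma^2\le20\varsigma^4$.

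Now $M_{n+1}$ is the convolution of $g$ with the centered normal law of variance $\varsigma^2$, evaluated at $\mu_{n+1}$. This convolution multiplies the frequency $\xi$ by $e^{-\xi^2\varsigma^2/2}$. Its Lipschitz constant is therefore at most
\[
\frac1\pi\int_0^\infty e^{-\xi^2\varsigma^2/2}d\xi\le\frac1{2\varsigma}\quad\text{for }\gout,\qquad
\int_\lambda^\infty\xi e^{-\xi^2\varsigma^2/2}d\xi=\frac{e^{-\lambda^2\varsigma^2/2}}{\varsigma^2}\quad\text{for }\gin_\lambda .
\]
Hence $\mathcal I_n[\gout]\le5\varsigma^2$ and $\mathcal I_n[\gin_\lambda]\le20e^{-\lambda^2\varsigma^2}$. The first two claims follow, since $xe^{-x^2/2}\le1$.

For the last claim, attach to each scenario its whole infinite sequence of inner samples. The weight collected at that scenario is at most $\Sigma:=\sum_{n\ge0}\mathcal I_n[\gout]$. By orthogonality of martingale increments, $\E_0[\Sigma]\le\Var_0[\gout(L)]$. The scenario and its samples have likelihood ratio $1+\theta g(L)\le1+\zeta$, so $\E_\theta[\Sigma]\le v+C\Delta$. The event $\{J\ge j\}$ is independent of the $j$-th scenario and its samples. Summing over $j$ proves the claim.
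\end{proof}

We can now prove the lower bounds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an algorithm with RMSE at most $\eps$ on $\mathcal G_v$, and let $\mathcal C<\infty$ be its largest cost on this class. Both $\zeta$ and $\eps^{1/4}$ are $o(\Delta)$.

(b) Let $\tau>0$ and take $g=\gout$. Lemma~\ref{lem:rates} gives $\mathcal W\le(v+C\Delta)\mathcal C/\tau$. Proposition~\ref{prop:info} and Lemma~\ref{lem:slopes} then give $\eps^2\mathcal C\ge(1-C\Delta)v\tau$.

(a) If $\tau<1$, take $g=\gin_1$. Then $\mathcal W\le20\,\mathcal C$ and $d[g]\ge c\ln\Lambda$, so $\eps\sqrt{\mathcal C}\ge c'\ln\Lambda$. This proves the claim, because $\sqrt{v\tau}\le1$ and $\ln\Lambda=\frac12\ln\ln(1/\eps)$.

If $1\le\tau\le\Lambda$, take $\lambda=\sqrt\tau$ and $g=\gout+\frac v{40\lambda}\gin_\lambda$. The map $g\mapsto\mathcal I_n[g]^{1/2}$ is a seminorm, so Lemma~\ref{lem:rates} gives
\[
\mathcal I_n[g]\le\mathcal I_n[\gout]+\frac v{2\tau}+\frac{v^2}{80\tau}\le\mathcal I_n[\gout]+\frac v\tau .
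\]
Therefore
\[
\mathcal W\le\sup_\theta\Big((v+C\Delta)\,\E_\theta[J]+\frac v\tau\,\E_\theta[N]\Big)\le\frac{(v+C\Delta)\,\mathcal C}\tau .
\]
We have $\ln(\Lambda/\lambda)\ge\frac12\ln\Lambda$ and $\Delta\sqrt\tau\le\ln\Lambda/\sqrt\Lambda\to0$. Lemma~\ref{lem:slopes} thus gives $d[g]\ge v+c\ln\Lambda/\sqrt\tau$. By Proposition~\ref{prop:info},
\[
\eps\sqrt{\mathcal C}\ge\frac{1-C\Delta}{\sqrt v}\big(v\sqrt\tau+c\ln\Lambda-C\Delta\sqrt\tau\big)\ge\sqrt{v\tau}+c'\ln\Lambda .
\]

(c) Take $g=\gin_{\Lambda/2}$, so that $d[g]\ge c$. A scenario with a fixed number $K\ge1$ of inner samples has expected total weight at most $(1+\zeta)\Var_0[M_K]$. Here
\[
M_K+a_{\Lambda/2}=\int_{\Lambda/2}^\Lambda e^{-\xi^2\varsigma_K^2/2}\sin\xi(\mu_K-u)\,d\xi .
\]
Under $\Pb_0$ the variable $\mu_K$ is normal with variance $1-\varsigma_K^2\ge4/5$, so its density is at most $1/2$. By Plancherel's identity,
\[
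\Var_0[M_K]\le\frac\pi2\int_{\Lambda/2}^\infty e^{-\xi^2\varsigma_K^2}d\xi\le\frac\pi{\Lambda\varsigma_K^2}\le\frac{16K}\Lambda .
\]
Thus $\mathcal W\le32N/\Lambda$, and Proposition~\ref{prop:info} gives $N\ge c\Lambda\eps^{-2}$.
\end{proof}

\section{Quantiles and the life-insurance model}

\subsection{From probabilities to the Value-at-Risk}

A bisection with overlapping intervals carries the upper bound over to quantiles.

\begin{corollary}\label{cor:var}
Let $F_L(x^*)=\bar p$, where $x^*$ lies in a known interval of length $l_0$. Suppose that Assumption~\ref{ass:A} or~\ref{ass:B} holds at every threshold in this interval, with common constants. Suppose also that $|F_L(x)-\bar p|\ge\gamma|x-x^*|$ on the interval, for a known $\gamma>0$. Then, for $\eps\le e^{-e}$, the quantile $x^*$ can be estimated with RMSE $\eps$ at cost at most $C\eps^{-2}(\tau+(\ln\ln(1/\eps))^2)$, where $C$ also depends on $\gamma$.
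\end{corollary}

\begin{proof}
Let $l_k=(3/4)^kl_0$, and let $\bar k$ be the first index with $l_{\bar k}\le\eps/2$. At step $k<\bar k$ the current interval has length $l_k$. Put $j=\bar k-k$. Estimate $F_L$ at the midpoint by the median of $2j+1$ runs of the algorithm of Theorem~\ref{thm:upper}, with $v=1/4$ and RMSE $\gamma l_k/16$. This precision is admissible, because $\gamma l_0\le1$. Keep the left three quarters of the interval if the median is at least $\bar p$, and the right three quarters otherwise. Return the midpoint of the last interval.

The point $x^*$ can be discarded at step $k$ only if the median errs by more than $\gamma l_k/4$. Each run does so with probability at most $1/16$, so the median does so with probability at most $4^{-j}$. In that case the final error is at most $l_k\le(4/3)^j\eps/2$. The mean squared error is thus at most $\frac14\eps^2\sum_{j\ge0}(4/9)^j\le\eps^2$. Since $l_k\ge(4/3)^{j-1}\eps/2$, the total cost is at most
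\[
C\eps^{-2}\big(\tau+(\ln\ln(1/\eps))^2\big)\sum_{j\ge1}(2j+1)(9/16)^j .\qedhere
\]
\end{proof}

\subsection{The life-insurance model}

In the model of \cite[Section 5]{BCLPT}, the scenario is a lognormal stock price $X=S_1$, and $L=\psi(S_1)$. With the parameters used there, $\psi$ is decreasing, and it is affine on $(0,100)$. The $99.5\%$ quantile of $L$ corresponds to $S_1\approx73$. So $F_L$ is analytic near this quantile, with positive derivative.

Given $S_1$, an inner sample is a constant plus a linear combination of two square integrable variables that are independent of $S_1$. The coefficients are the value of the assets and the mathematical reserve at time $1$, and both are $O(1+S_1)$. Also $\psi(x)=-\phi_0x+O(1+\ln^+x)$, where $\phi_0>0$ is the initial number of shares. It follows that $\Var[Z|X]\le C(1+S_1)^2\le C'(1+(L-u)^2)$.

Hence Assumption~\ref{ass:B} holds with $s=0$, uniformly for thresholds near the quantile. Theorem~\ref{thm:upper} and Corollary~\ref{cor:var} therefore apply to this model, with no weak error expansion to verify.

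\begin{thebibliography}{99}
\bibitem{BCLPT} A. Boumezoued, A. Cherchali, V. Lemaire, G. Pag\`es and M. Truc. Optimized multi-level Monte Carlo parametrization and antithetic sampling for nested simulations. arXiv:2510.18995, 2025.
\bibitem{GJ} M. B. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. \emph{Management Science} 56, 2010.
\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 2008.
\bibitem{LP} V. Lemaire and G. Pag\`es. Multilevel Richardson--Romberg extrapolation. \emph{Bernoulli} 23, 2017.
\bibitem{BDM} M. Broadie, Y. Du and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Science} 57, 2011.
\bibitem{GH} M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7, 2019.
\bibitem{HST} A.-L. Haji-Ali, J. Spence and A. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. arXiv:2107.09148, 2021.
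\bibitem{XW} Y. Xu and X. Wang. Nested multilevel Monte Carlo with preintegration for efficient risk estimation. arXiv:2604.03122, 2026.
\bibitem{CFLS} S. Cr\'epey, N. Frikha, A. Louzi and J. Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531, 2024.
\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63, 2015.
\bibitem{Ng} S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
\bibitem{De} P. Dewasurendra. The price of a kink: optimal estimation of nested expectations. Preprint, DOI 10.5281/zenodo.25747611, 2026. Cited from \cite{Ng}.
\bibitem{LKW} G. H. Low, V. Kliuchnikov and N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679, 2019.
\bibitem{BPRF} A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.
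\bibitem{PR} D. N. Politis and J. P. Romano. Multivariate density estimation with general flat-top kernels of infinite order. \emph{J. Multivariate Anal.} 68, 1999.
\bibitem{HL} J. L. Hodges and E. L. Lehmann. Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symposium}, 1951.
\bibitem{LV} J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{SODA}, 2021.
\bibitem{WBHJT} Y. Wang, T. Z. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Technical lemma for the votes}

\begin{lemma}\label{lem:votes}
Under either assumption there is $c_0\in(0,1)$, depending only on the structural constants, such that \eqref{eq:v1} and \eqref{eq:v2} hold for all $k\ge0$.
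\end{lemma}

\begin{proof}
All probabilities and moments below are conditional on $X$.

Under Assumption~\ref{ass:A}, let $\bar Z=\bar Z_{4^k}$ be as in \eqref{eq:MZ}. It is centered with variance $1$, so Chebyshev's inequality gives $\Pb(A_k\ne H)\le\omega_k^2$. By H\"older's inequality,
\[
1=\E[\bar Z^2]\le(\E|\bar Z|)^{\frac{q-2}{q-1}}(\E|\bar Z|^q)^{\frac1{q-1}},
\]
so $\E|\bar Z|\ge4c'$ for a constant $c'\in(0,1)$. By centering and the Cauchy--Schwarz inequality, $2c'\le\E[\bar Z^+]\le c'+\Pb(\bar Z>c')^{1/2}$, and likewise for $-\bar Z$. Hence each of the events $\{\bar Z>c'\}$ and $\{\bar Z<-c'\}$ has probability at least $c'^2$. The vote is right on one of them. It is wrong on the other if $2^k\delta\le c'$. So we may take $c_0=c'^2$.

Under Assumption~\ref{ass:B}, the noise $\hat E_{4^k}-L+2^{-k}G$ is centered. Its variance is at most
\[
4^{-k}\big(\sigma^2(1+\ell^2)+1\big)\le C_0\,\ell^2(2^k\delta)^{-2},\qquad C_0:=2\sigma^2+1 .
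\]
A wrong vote requires a deviation of at least $|\ell|$ in a given direction. Chebyshev's inequality gives $\Pb(A_k\ne H)\le C_0\omega_k^2$. If $2^k\delta\ge1$, Cantelli's inequality gives $\Pb(A_k\ne H)\le C_0/(1+C_0)$.

If $2^k\delta<1$, then $|\ell|<2^{-k}$ and $\Var[Z|X]\le2\sigma^2$. So $2^k|\hat E_{4^k}-u|\le1+2\sigma$ with probability at least $1/2$. Each value of the vote then has probability at least $\Phi(-1-2\sigma)/2$. Take $c_0$ to be the smaller of this number and $1/(1+C_0)$.
\end{proof}

\subsection{Technical lemma for the class $\mathcal G_v$}

\begin{lemma}\label{lem:class}
Every model in $\mathcal G_v$ satisfies Assumption~\ref{ass:B} with $s=0$, $B=e$ and $\sigma=1/2$. It also satisfies Assumption~\ref{ass:A} with $\alpha=1$, $|\eta_m(K)|\le1/K$, $\rho_0=1$, $q=4$ and $\kappa_4=3$.
\end{lemma}

\begin{proof}
We have $f\le1$ on $\mathbb R$. Cauchy's estimate on a circle of radius $\sqrt{j/2}$ gives, for $j\ge1$,
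\[
\|f^{(j)}\|_\infty\le j!\,(2e/j)^{j/2}\le e\,j! .
\]
This yields Assumption~\ref{ass:B}. Assumption~\ref{ass:A}(ii) holds because the noise is normal and $\delta=2|L-u|$.

Let $t=1/(4K)$. Then $\E[Y_K]=\E[F_L(u+\sqrt t\,G)]$, with $G$ standard normal. Expand $F_L$ to order $2j-1$, where $j=m+1$. The odd moments of $G$ vanish, so we obtain the expansion with $c_r=F_L^{(2r)}(u)/(8^rr!)$. Using $(2j-1)!/j!\le(2j-1)^{j-1}$, the remainder is at most
\[
\frac{(t/2)^j}{j!}\,\|f^{(2j-1)}\|_\infty\le(t/2)^j(2j-1)^{j-1}\Big(\frac{2e}{2j-1}\Big)^{j-1/2}\le(et)^j\le K^{-m-1}.\qedhere
\]
\end{proof}

\end{document}
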